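# A Gauss–Markov Theorem with Outliers, and Robust Variable Selection on Arbitrary Fixed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The breakdown point and the influence function describe a given robust procedure. They do not say how accurate the best procedure can be on the design at hand. We answer that question for any fixed design when at most $m$ observations are altered by an adversary who sees the data. The errors range over a class defined by moment bounds and, as in the Gauss–Markov theorem, need not be independent. For mean-zero errors with covariance at most $\sigma^2I$, we find the exact finite sample minimax mean squared error of every linear function of the coefficients. It is the value of a semidefinite program. For a single contrast, the same program gives the exact worst-case price, on clean data, of resisting $m$ outliers. For absolute error and more general classes, including sub-Gaussian error vectors, every estimator is matched or improved in worst-case risk by a minimum of maxima of affine estimators. We also bound, from both sides, the smallest coefficient size that permits reliable variable selection. At a fixed confidence level the bounds agree up to constants and a doubling of the sparsity. Finally, under the covariance bound, if $m$ times the largest leverage tends to zero, the minimax root mean squared error of a contrast is asymptotically $1+\sqrt{2m}$ least squares standard errors, and it is attained in polynomial time.

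**Keywords:** Robust regression; Variable selection; Breakdown point; Minimax risk; Convex order

## 1. INTRODUCTION

To decide whether a variable belongs in a regression model, one must know how accurately its coefficient can be estimated. Without outliers the answer is classical and exact. If the errors have mean zero and covariance $\sigma^2I$, least squares is the best linear unbiased estimator. It is also minimax among all estimators (compare Hodges and Lehmann, 1950). This holds for every design of full rank and every sample size, but one outlier makes the risk of least squares infinite.

Wang, Jiang, Huang and Zhang (2013) set out to characterize the robustness of variable selection. They studied penalized regression with the loss $1-\exp(-t^2/\gamma)$ through its oracle property, breakdown point and influence function. They tuned $\gamma$ by minimizing an estimated variance subject to a breakdown constraint. Other penalized procedures were analyzed by Alfons et al. (2013), Loh (2017) and Insolia et al. (2022), and Ke and Avella Medina (2026) refined the finite sample breakdown point. Minimax rates under contamination are known for random or well-conditioned designs (Dalalyan and Thompson, 2019; Gao, 2020; Diakonikolas et al., 2026). Guo et al. (2020) treated selection on general designs without outliers. Exact finite sample optimality is rare, the best-known case being Huber's (1968) result for a location parameter.

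Three questions remain. On a given design, what is the smallest error that any estimator can guarantee against $m$ outliers? What is the smallest variance compatible with a given breakdown point, when all estimators may compete? How large must a coefficient be before it can be selected?

Our starting point is the following quantity. For a design $X$, a matrix $L$ and an integer $k\ge0$, let

$$
Q_k(L)=\min\left\{\operatorname{tr}M:\ M\succeq0,\ \ \|L\delta\|^2\le u^TMu\ \text{ whenever }\ \|u-X\delta\|_0\le k\right\}. \tag{1.1}
$$

Here $\|\cdot\|_0$ counts nonzero entries, and $\min\emptyset=\infty$. Suppose that the errors have mean zero and covariance at most $\sigma^2I$. We prove that the minimax mean squared error for $L\beta$ under $m$ outliers equals $\sigma^2Q_{2m}(L)$. For one contrast, the least worst-case mean squared error on clean data, among estimators that resist $m$ outliers, equals $\sigma^2Q_m$ whenever such estimators exist. These identities extend the minimax form of the Gauss–Markov theorem, which is the case $m=0$. They rest on a complete class theorem and a duality formula for general error classes. The duality formula also locates the threshold for variable selection, up to constants and a doubling of the sparsity.

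Our error classes contain dependent errors. All upper bounds apply to independent errors as a special case. The lower bounds use dependence, except in Theorem 5(ii) and Example 4.

Several ingredients have precedents.

- Donoho (1994) showed that affine estimators are nearly minimax for linear functionals on convex sets. Cai and Low (2004) and Juditsky and Nemirovski (2020) treated unions of convex sets. The latter combine pairwise affine estimators by minima and maxima, with a logarithmic loss.
- Mo and Sinopoli (2015) showed that an optimal estimator of a random scalar under sensor attacks can be built from estimators that each omit $2m$ observations.
- Lower bounds from two indistinguishable contaminated models are classical (He and Simpson, 1993).
- Our Lemma 1 is a form of the duality for the convex order (Strassen, 1965; Dworczak and Martini, 2019).

To our knowledge, it is new that the building blocks can be taken affine with no loss at all, and so are the resulting risk formulas.

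Section 2 gives the complete class theorem and the exact risks. Section 3 treats breakdown, variable selection and computation. Section 4 works out four examples, one of them on the exponential squared loss. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. MIN–MAX ESTIMATORS AND THE EXACT RISK

Let $X$ be a fixed $n\times d$ matrix of any rank. We observe

$$
y=X\beta+\varepsilon+o,\qquad \|o\|_0\le m, \tag{2.1}
$$

where $0\le m\le n$. The positions and values of the outliers $o$ may depend on $\beta$ and $\varepsilon$, as in the finite sample breakdown point of Donoho and Huber (1983). The matrix $X$ is the design as recorded, so an outlying case may have arbitrary covariates. We only require that $X$ not depend on $\varepsilon$.

The law of $\varepsilon$ belongs to a class $\mathcal P$ of mean-zero laws on $\mathbb R^n$. We impose two conditions.

**(C1)** $\mathcal P$ is closed under finite mixtures and under $\varepsilon\mapsto-\varepsilon$. If $P\in\mathcal P$ and $E_{P'}\varphi\le E_P\varphi$ for all convex $\varphi$, then $P'\in\mathcal P$.

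**(C2)** Every point of $\mathbb R^n$ is an atom of some law in $\mathcal P$.

The main examples are

$$
\mathcal P_2=\{E\varepsilon=0,\ \operatorname{cov}(\varepsilon)\preceq\sigma^2I\},\qquad
\mathcal P_G=\{E\exp(w^T\varepsilon)\le\exp(\sigma^2\|w\|^2/2)\text{ for all }w\}.
$$

To check (C2) at a point $u$, put small equal masses at $\pm u$ and the remaining mass at zero.

Let $\mathcal A\subset\mathbb R^d$ be a finite or countable set of contrasts, and write $\|\delta\|_{\mathcal A}=\sup_{a\in\mathcal A}|a^T\delta|$. The risk of $\hat\theta=(\hat\theta_a)_{a\in\mathcal A}$ under $j$ outliers is

$$
R_j(\hat\theta)=\sup E\sup_{a\in\mathcal A}|\hat\theta_a(y)-a^T\beta|.
$$

The outer supremum is over $\beta\in\mathbb R^d$ and all joint laws of $(\varepsilon,o)$ such that the law of $\varepsilon$ is in $\mathcal P$ and $\|o\|_0\le j$.

For $B\subset\{1,\dots,d\}$ and $U\subset\{1,\dots,n\}$, let

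$$
\mathcal W(a,B,U)=\{w\in\mathbb R^n:\ w_i=0\text{ for }i\in U,\ \ (X^Tw)_j=a_j\text{ for }j\in B\}.
$$

These are the weights of the linear estimators of $a^T\beta$ that ignore the cases in $U$ and are unbiased in the submodel $B$. We omit $B$ when it is the full model. Define

$$
W(s,k)=\inf\ \sup_{P\in\mathcal P}\ E_P\sup_{a\in\mathcal A,\ |B|\le s,\ |U|\le k}|w_{a,B,U}^T\varepsilon|, \tag{2.2}
$$

where the infimum is over all choices $w_{a,B,U}\in\mathcal W(a,B,U)$. It is infinite if one of these sets is empty. This is a convex problem that involves only linear estimators and clean errors.

Call a random pair $(\delta,u)$ with finitely many values an *$(s,k)$-pair* if $\|\delta\|_0\le s$, $\|u-X\delta\|_0\le k$, and the law of $u$ is in $\mathcal P$. Thus $u$ is a permitted error vector that imitates the signal $X\delta$ outside $k$ cases.

**Proposition 1.** *Under (C1) and (C2),*

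$$
W(s,k)=\sup\{E\|\delta\|_{\mathcal A}:\ (\delta,u)\text{ is an }(s,k)\text{-pair}\}.
$$

*The infimum in (2.2) is attained when it is finite.*

A *min–max estimator* has the form

$$
\hat\theta_a(y)=\min_{|S|\le m}\ \max_{|T|\le m}\ (w_{a,S,T}^Ty+c_{a,S,T}),\qquad w_{a,S,T}\in\mathcal W(a,S\cup T). \tag{2.3}
$$

Suppose that $O$ contains the outliers and $|O|\le m$. Taking $S=O$ for the upper bound and $T=O$ for the lower bound gives

$$
\min_S(w_{a,S,O}^T\varepsilon+c_{a,S,O})\le\hat\theta_a-a^T\beta\le\max_T(w_{a,O,T}^T\varepsilon+c_{a,O,T}). \tag{2.4}
$$

Neither side involves the values of the outliers.

**Theorem 1.** *Assume (C1) and (C2).*

*(i) (Complete class) For every estimator $\tilde\theta$ with $R_m(\tilde\theta)<\infty$, there is a min–max estimator $\hat\theta$ such that $R_j(\hat\theta)\le R_j(\tilde\theta)$ for all $j=0,\dots,m$.*

*(ii) (Exact risk) We have $\inf_{\hat\theta}R_m(\hat\theta)=W(d,2m)$. When finite, this value is attained by (2.3) with zero constants and $w_{a,S,T}=w_{a,S\cup T}$, where the weights solve (2.2).*

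Part (i) covers every compromise between accuracy on clean data and protection against outliers. For the class $\mathcal P_2$ we can also treat quadratic loss exactly, in any dimension. Write $\|u\|_M^2=u^TMu$.

**Theorem 2 (Gauss–Markov theorem with outliers).** *Let $\mathcal P=\mathcal P_2$. For every $X$, $L$ and $m$,*

$$
\inf_{\hat\theta}\ \sup E\|\hat\theta(y)-L\beta\|^2=\sigma^2Q_{2m}(L), \tag{2.5}
$$

*where the supremum is as in $R_m$. If $M$ solves (1.1) with $k=2m$, an optimal estimator is*

$$
\hat\theta(y)=\arg\min_\theta\ \sup_{b\in\mathbb R^d,\ \|z\|_0\le m}\left\{\|\theta-Lb\|^2-\|y-Xb-z\|_M^2\right\}. \tag{2.6}
$$

*It does not depend on $\sigma$, and it satisfies $\|\hat\theta-L\beta\|\le\|\varepsilon\|_M$ for every sample of the form (2.1).*

**Remark 1.** Program (1.1) has one linear matrix inequality for each set $U$ of $k$ cases:

$$
[X,I_U]^TM[X,I_U]\succeq\operatorname{diag}(L^TL,0),
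$$

where $I_U$ consists of the columns of the identity indexed by $U$. If $X$ has full column rank, then $Q_0(L)=\operatorname{tr}\{L(X^TX)^{-1}L^T\}$, the least squares value.

**Remark 2.** Identity (2.5) is unchanged if we require $\operatorname{cov}(\varepsilon)=\sigma^2I$ exactly. Any missing covariance can be supplied by an independent term that is nonzero with arbitrarily small probability.

## 3. ROBUSTNESS PROPERTIES AND IMPLEMENTATION

### 3.1 Breakdown and efficiency

Fix a contrast $a$ and write $Q_k(a)$ for $Q_k(a^T)$. We say that $\hat\theta$ *resists $m$ outliers* if, for every fixed $\varepsilon$,

$$
\sup_{\beta,\ \|o\|_0\le m}|\hat\theta(X\beta+\varepsilon+o)-a^T\beta|<\infty.
$$

For a regression equivariant estimator, this is the usual requirement that replacing $m$ responses cannot cause breakdown.

**Theorem 3.** *An estimator that resists $m$ outliers exists if and only if $Q_{2m}(a)<\infty$. This holds if and only if $\|X\delta\|_0>2m$ whenever $a^T\delta\ne0$. In that case,*

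$$
\min_{\hat\theta\text{ resists }m\text{ outliers}}\ \ \sup_{\beta,\ P\in\mathcal P_2}E_P\{\hat\theta(X\beta+\varepsilon)-a^T\beta\}^2=\sigma^2Q_m(a).
$$

The counting condition is familiar (Müller, 1995; Candès and Tao, 2005). Morgenthaler (1991) and Stefanski (1991) showed that resistance can be costly on unfavorable designs. Theorem 3 gives the exact cost over $\mathcal P_2$. It solves, over all estimators, a worst-case version of the problem that Wang et al. (2013) use to tune their loss.

### 3.2 Variable selection

Now suppose that $\|\beta\|_0\le s$, where $d$ may exceed $n$. Take optimal weights for $W(2s,2m)$ and set

$$
\hat\theta_a=\min_{|A|\le s,\ |S|\le m}\ \ \max_{|B|\le s,\ |T|\le m}\ w_{a,A\cup B,S\cup T}^Ty. \tag{3.1}
$$

For $0<\alpha<1$, let $\tau^*(\alpha)$ be the infimum of all $\tau\ge0$ for which some selector $\hat J(y)$ satisfies

$$
P\left(\{j:|\beta_j|>\tau\}\subset\hat J\subset\{j:\beta_j\ne0\}\right)\ge1-\alpha. \tag{3.2}
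$$

This must hold for all $s$-sparse $\beta$, all error laws in $\mathcal P$ and all choices of at most $m$ outliers. Thresholds that differ between variables are obtained by rescaling the columns.

**Theorem 4.** *Assume (C1) and (C2), and let $X$ be arbitrary.*

*(i) For any $\mathcal A$, the minimax value of $R_m$, with $\beta$ restricted to be $s$-sparse, lies between $W(s,2m)/2$ and $W(2s,2m)$.*

*(ii) If $\mathcal A$ consists of the $d$ coordinate vectors, then*

$$
\tfrac12W(s,2m)\le\tau^*(\alpha)\le\tfrac2\alpha W(2s,2m).
$$

*When finite, the upper bounds are achieved by (3.1) and by $\hat J=\{j:|\hat\theta_j|>W(2s,2m)/\alpha\}$.*

**Remark 3.** Suppose that every nonzero coefficient exceeds $2W(2s,2m)/\alpha$ in absolute value. Refit the selected model by Theorem 1(ii). With probability at least $1-\alpha$, the result equals the minimax estimator of an oracle who knows the true model but not the outliers.

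### 3.3 The influence of $m$ outliers and an algorithm

Let $X$ have full column rank and let $a\ne0$. Put

$$
H=X(X^TX)^{-1}X^T,\qquad h=\max_iH_{ii},\qquad v=X(X^TX)^{-1}a.
$$

The least squares standard error is $\mathrm{se}=\sigma\|v\|$. Let $m\ge1$ and $\lambda=(2mh)^{1/4}$. Write $\circ$ for the entrywise product, and $\|x\|_{(k)}$ for the sum of the $k$ largest values of $|x_i|$. For $\lambda\le1/4$, consider the following procedure.

1. **Compute case weights.** Solve the linear system $t_j^2=v_j^2+2m\lambda^{-2}\sum_iH_{ij}^2t_i^2$ for the $t_j^2$, and take $t_j\ge0$.

2. **Estimate the outliers.** By linear programming, find a minimizer $\tilde o$ of $\|t\circ x\|_1+2\|t\circ(I-H)(y-x)\|_{(2m)}$ over $x\in\mathbb R^n$.

3. **Correct least squares.** Put $z=v\circ\{(I-H)y+H\tilde o\}$, and let $z^+$ and $z^-$ be its positive and negative parts. Return $\hat\theta=v^Ty-\|z^+\|_{(m)}+\|z^-\|_{(m)}$.

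**Theorem 5.** *Let $\mathcal P=\mathcal P_2$ and let $X$ have full column rank.*

*(i) For every $k\ge1$, $\sigma^2Q_k(a)\ge(1+\sqrt k)^2\,\mathrm{se}^2$.*

*(ii) Restrict $\mathcal P_2$ to independent, not necessarily identically distributed, errors. Under $m$ outliers, every estimator still has worst-case root mean squared error at least $\sqrt{2m}\,\{1-(2m)^{-1/3}\}\,\mathrm{se}$.*

*(iii) If $\lambda\le1/4$, the procedure above has worst-case root mean squared error at most $(1+9\lambda)(1+\sqrt{2m})\,\mathrm{se}$ under $m$ outliers.*

Hence, if $mh\to0$, the minimax root mean squared error is asymptotically $(1+\sqrt{2m})\,\mathrm{se}$, whatever the dimension and the contrast. If also $m\to\infty$, assuming independence does not improve the constant. For a location parameter, the order $\sigma\sqrt{m/n}$ is well known (Lugosi and Mendelson, 2021).

## 4. EXAMPLES

We take $\sigma=1$ throughout this section.

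**Example 1 (Location).** Let $X=\mathbf 1$, $\mathcal P=\mathcal P_2$ and $0<k=2m<n$. The minimax mean squared error is exactly

$$
\frac1n\left(1+\sqrt{\frac{2m(n-1)}{n-2m}}\right)^2.
$$

To see this, write the weights of the mean of the cases outside $U$, where $|U|=k$, as $\mathbf 1/n+z_U$. Then $z_U\perp\mathbf 1$ and $\|z_U\|^2=\eta^2=k/\{n(n-k)\}$. The error of this mean is at most $|\bar\varepsilon|+\eta\|\varepsilon-\bar\varepsilon\mathbf 1\|$, so $W(1,k)\le n^{-1/2}+\eta\sqrt{n-1}$.

Conversely, take $U$ uniform and $u=\pm(n^{-1/2}\mathbf 1+\sqrt{n-1}\,z_U/\eta)$ with a random sign. This vector has covariance $I$ and equals $\pm(n^{-1/2}+\eta\sqrt{n-1})$ outside $U$. The formula follows from Proposition 1, Lemma 3 and Theorem 2.

**Example 2 (Deletion diagnostics do not determine the risk).** Let $\mathcal P=\mathcal P_2$ and take $N\ge k\ge1$ blocks. Block $b$ has one case with mean $\beta_b$ and $k$ cases with mean $\beta_b/\sqrt N$. The target is $\sum_b\beta_b$, whose least squares variance is between $N/2$ and $N$.

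After any $k$ deletions the variance is at most $2N$. Indeed, if $j$ blocks lose their first case, each of them keeps at least $j$ others and contributes at most $N/j$.

Now choose a block at random. Let $u=\pm\sqrt{N/k}$, with a common sign, on its last $k$ cases, and let $u=0$ elsewhere. This imitates a coefficient $\pm N/\sqrt k$ outside one case, so $Q_2\ge Q_1\ge N^2/k$. Deleting $k$ cases thus multiplies the variance by at most four, while a single outlier multiplies the minimax risk by at least $N/k$.

**Example 3 (Selection in two-level orthogonal designs).** Let $X$ have entries $\pm1$, columns $X_j$ and $X^TX=nI$. Take $\mathcal P=\mathcal P_G$, $s,m\ge1$ and $sm\le n/8$. For fixed $\alpha$,

$$
\tau^*(\alpha)\asymp\sqrt{\frac{\log(2d)}n}+\frac mn\sqrt{\log\frac{en}m}.
$$

By Theorem 4 it suffices to show that $W(s,k)$ has this order, with $k$ in place of $m$, whenever $sk\le n/2$.

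For $j\notin B$ use $w=0$. For $j\in B$, let $H$ project onto the columns in $B$ and let $v=X_j/n$. Let $z$ be supported on $U$, with $z_U=(I-H_{UU})^{-1}v_U$. Since $|H_{il}|\le s/n$, we have $\|z\|_\infty\le2/n$. The vector $w=v-(I-H)z$ is an admissible weight, and

$$
|w^T\varepsilon|\le2\max_l|X_l^T\varepsilon|/n+2\|\varepsilon\|_{(k)}/n.
$$

The sub-Gaussian maximal inequality gives the upper bound.

For the lower bound, apply Proposition 1 to conditional expectations of a standard Gaussian vector $g$.

- Condition on the index $J$ and the sign of the largest $|X_j^Tg|$. This gives $u=\pm\mu X_J/\sqrt n$ with $\mu\gtrsim\sqrt{\log(2d)}$.
- Condition on the set $U$ of the $k$ largest values of $X_{i1}g_i$. Outside $U$, this gives $u=-\mu'kX_1/(n-k)$. Here $\mu'\gtrsim\sqrt{\log(en/k)}$ is the expected average of those $k$ values.

**Example 4 (Exponential squared loss).** No tuning rule keeps the unpenalized estimator with this loss within a bounded factor of the minimax risk.

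Take two groups of sizes $N$ and $N^3$, with means $\beta_1$ and $\beta_2$. The target is $N^{1/2}\beta_1+N^{3/2}\beta_2$, and $m=1$. By Theorems 2 and 5, the minimax root mean squared error over $\mathcal P_2$ tends to $2+\sqrt2$.

Let $\beta=0$ and $\varepsilon_i=NB_i-1/N$, where the $B_i$ are independent Bernoulli variables with mean $N^{-2}$. Subtract $N$ from one response in the first group. With probability tending to one, all $B_i$ in that group are zero. The second group contains $K=N+O_p(\sqrt N)$ ones.

Each group then takes two values at distance $N$, with minority fractions $\pi_1=1/N$ and $\pi_2=K/N^3$. Let $x_l$ be the distance of the fit in group $l$ from the majority value, measured toward the minority value. By reflection, a global minimizer has $0\le x_l\le N/2$. It satisfies

$$
x_l=\frac{N\pi_l\omega_l}{1-\pi_l+\pi_l\omega_l},\qquad \omega_l=\exp\{-(N^2-2Nx_l)/\gamma\}\le1,
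$$

so $x_l\le N\pi_l$. The estimate of the target is $-N^{1/2}(x_1+1/N)+N^{3/2}(x_2-1/N)$.

If $\gamma\ge N^2$, then $x_1\ge1/e$, and the second term is at most $(K-N)/\sqrt N=O_p(1)$. If $\gamma<N^2$, then $x_2\le\{1/e+o_p(1)\}/N$. With probability tending to one, the estimate is therefore below $-\sqrt N/3$ for all $\gamma$ at once. The error law changes with $N$, so this does not conflict with asymptotic results at a fixed law.

## 5. DISCUSSION

Under the Gauss–Markov assumptions, one sequence describes the robustness of a contrast on any fixed design. Apart from the factor $\sigma^2$, $Q_0$ is its least squares variance, $Q_m$ is the clean-data risk forced by resistance to $m$ outliers, and $Q_{2m}$ is the minimax risk when they may be present. Breakdown is unavoidable exactly when $Q_{2m}$ is infinite. The quantity $W(s,k)$ plays a similar role for variable selection.

The results have four limitations. First, we have not found the exact risk for independent errors on general designs, and it may be smaller. Second, Theorem 4 leaves a gap between $s$ and $2s$. This is harmless in Example 3, but it can matter when some $2s$ columns are nearly dependent. Third, the general estimators enumerate subsets, and we give an algorithm that is polynomial in $m$ only when $mh$ is small. Fourth, an upper bound $m$ must be supplied, and the adversary may not choose the covariates after seeing the errors.

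## APPENDIX

Let $\mathcal P_f$ denote the finitely supported laws in $\mathcal P$. We use three simple facts.

**(a)** By Jensen's inequality and (C1), $\mathcal P$ is closed under conditional expectation. In particular it contains the point mass at zero. By (C2), each $x\in\mathbb R^n$ is an atom of some $P_x\in\mathcal P_f$: condition on whether $\varepsilon=x$.

**(b)** If $\varphi\ge0$ is finite and convex, and $E_P\varphi\le r$ on $\mathcal P_f$, then the same bound holds on $\mathcal P$. To see this, condition on finite σ-fields increasing to the one generated by $\varepsilon$. Then use martingale convergence and Fatou's lemma.

**(c)** To compare two symmetric laws as in (C1), it suffices to use even convex functions with $\varphi(0)=0$. These satisfy $0\le\varphi(tx)\le t\varphi(x)$ for $0\le t\le1$.

**Lemma 1.** *Let $g:\mathbb R^n\to[0,\infty]$ satisfy $E_Pg\le r<\infty$ for all $P\in\mathcal P_f$. Then there is a convex $\varphi\ge g$ such that $E_P\varphi\le r$ for all $P\in\mathcal P$. In particular, $\varphi(x)\le r/P_x(\{x\})$.*

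**Proof of Lemma 1.** By (a), $g$ is finite. Fix $P_1,\dots,P_K\in\mathcal P_f$, and a finite set $Z$ that contains zero and their supports. For slopes $b=(b_z)_{z\in Z}$, define

$$
\varphi_b(x)=\max_{z\in Z}\{g(z)+b_z^T(x-z)\}.
$$

This function is convex, and $\varphi_b\ge g$ on $Z$. Let $\Pi$ be the polytope of laws of $(x,z)$ on $Z\times Z$ whose first marginal is a mixture of the $P_l$. Then

$$
\max_lE_{P_l}\varphi_b=\max_{\pi\in\Pi}E_\pi\{g(z)+b_z^T(x-z)\}.
$$

By linear programming duality, the minimum over $b$ is attained and equals

$$
\max\{E_\pi g(z):\ \pi\in\Pi,\ E_\pi(x\mid z)=z\}.
$$

This last problem is feasible, with $z=0$. For every feasible $\pi$, the law of $z$ is in $\mathcal P_f$ by (C1) and (a). The value is therefore at most $r$.

Order the pairs $(\{P_l\},Z)$ by inclusion, and choose a minimizing $\varphi_b$ for each. For fixed $x$, once $P_x$ is among the $P_l$, we have $g(x)\le\varphi_b(x)\le r/P_x(\{x\})$. By compactness of $[-\infty,\infty]^{\mathbb R^n}$, a subnet converges pointwise. Its limit is finite and convex, dominates $g$, and has expectation at most $r$ on $\mathcal P_f$. Now apply (b). ∎

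**Lemma 2.** *Let $\varphi$ be finite and convex, and let $\psi:\mathbb R^n\to(-\infty,\infty]$ be convex and finite somewhere. Suppose that $a^T\delta\le\varphi(x)+\psi(x')$ whenever $\delta$ is supported on $B$ and $x-x'-X\delta$ is supported on $U$. Then there are $w\in\mathcal W(a,B,U)$ and $c\in\mathbb R$ such that*

$$
\varphi(x)\ge w^Tx+c,\qquad \psi(x)\ge-w^Tx-c\qquad\text{for all }x.
$$

**Proof of Lemma 2.** With $\delta$ supported on $B$ and $o$ supported on $U$, let

$$
F(z)=\inf\{\varphi(x)+\psi(x')-a^T\delta:\ x-x'-X\delta-o=z\}.
$$

The function $F$ is convex, is nowhere $+\infty$, and has $F(0)\ge0$. It is therefore finite, and it has a subgradient $w$ at zero. Thus

$$
\varphi(x)+\psi(x')-a^T\delta\ge w^T(x-x'-X\delta-o)
$$

for all $x,x'$ and all such $\delta,o$. Since $\delta$ and $o$ range over subspaces, $w\in\mathcal W(a,B,U)$. The inequality reduces to $\{\varphi(x)-w^Tx\}+\{\psi(x')+w^Tx'\}\ge0$. Take $c=\inf_x\{\varphi(x)-w^Tx\}$. ∎

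We will use the special case in which $\varphi$ is even and $\psi$ is zero at the origin and infinite elsewhere. Then $c\ge0$, and so

$$
|w^Tx|\le\varphi(x)\quad\text{for all }x. \tag{A.1}
$$

**Proof of Proposition 1.** Let $D$ denote the supremum over pairs. If $\delta$ is supported on $B$ and $u-X\delta$ on $U$, then $a^T\delta=w_{a,B,U}^Tu$. Hence $D\le W(s,k)$.

Suppose that $D<\infty$. Define the even function

$$
g(u)=\sup\{\|\delta\|_{\mathcal A}:\ \|\delta\|_0\le s,\ \|u-X\delta\|_0\le k\},
$$

with $g(u)=0$ if there is no such $\delta$. Given $P\in\mathcal P_f$, symmetrize it, and move to zero the atoms for which there is no such $\delta$. By (c), the new law is in $\mathcal P_f$. Choosing a nearly maximal $\delta$ at each atom shows that $E_Pg\le D$.

Lemma 1 gives a convex $\varphi\ge g$ with expectation at most $D$ on $\mathcal P$. We may replace $\varphi$ by its even part. By (A.1), each triple $(a,B,U)$ has a weight with $|w_{a,B,U}^Tx|\le\varphi(x)$. These weights give a value of at most $D$ in (2.2). ∎

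**Proof of Theorem 1 (i).** Let $r_j=R_j(\tilde\theta)$, and define

$$
g_{j,\beta}(x)=\sup_{\|o\|_0\le j}\ \sup_{a\in\mathcal A}|\tilde\theta_a(X\beta+x+o)-a^T\beta|.
$$

Outliers may be chosen separately at each atom of the error law, so $E_Pg_{j,\beta}\le r_j$ on $\mathcal P_f$. Let $\varphi_{j,\beta}$ be the convex majorant from Lemma 1.

Suppose that $x-x'-X\delta$ has at most $j+l$ nonzero entries. Write it as $o'-o$, with $\|o\|_0\le j$ and $\|o'\|_0\le l$. Then

$$
X\beta+x+o=X(\beta+\delta)+x'+o'.
$$

The estimator takes one value at this sample. The triangle inequality therefore gives

$$
\|\delta\|_{\mathcal A}\le\varphi_{j,\beta}(x)+\varphi_{l,\beta+\delta}(x')\qquad\text{for every }\beta.
$$

We now average over $\beta$, as in the Hunt–Stein argument. The group $\mathbb R^d$ is abelian, so it has an invariant mean: a positive, normalized, translation invariant linear functional on all bounded functions. For fixed $x$, Lemma 1 shows that $\beta\mapsto\varphi_{j,\beta}(x)$ is bounded. Let $\varphi_j(x)$ be its mean.

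The function $\varphi_j$ is nonnegative, finite and convex. The mean commutes with finite sums, so $E_P\varphi_j\le r_j$ on $\mathcal P_f$, and then on $\mathcal P$ by (b). Invariance gives

$$
\|\delta\|_{\mathcal A}\le\varphi_j(x)+\varphi_l(x')\qquad\text{whenever }\|x-x'-X\delta\|_0\le j+l. \tag{A.2}
$$

For each $a$, $S$ and $T$, Lemma 2 now gives $w_{a,S,T}\in\mathcal W(a,S\cup T)$ and $c_{a,S,T}$ with

$$
-\varphi_{|T|}(x)\le w_{a,S,T}^Tx+c_{a,S,T}\le\varphi_{|S|}(x).
$$

Use these in (2.3). If there are at most $j$ outliers, choose a set $O$ of size exactly $j$ that contains them. By (2.4), $|\hat\theta_a-a^T\beta|\le\varphi_j(\varepsilon)$ for all $a$. Hence $R_j(\hat\theta)\le r_j$. ∎

**Proof of Theorem 1 (ii).** The upper bound follows from (2.4) and the attainment in Proposition 1.

For the lower bound, take any estimator of finite risk $r_m$ and any $(d,2m)$-pair $(\delta,u)$. Apply (A.2) with $j=l=m$ to $(2\delta,u,-u)$. This gives $2\|\delta\|_{\mathcal A}\le\varphi_m(u)+\varphi_m(-u)$, so $E\|\delta\|_{\mathcal A}\le r_m$. By Proposition 1, $W(d,2m)\le r_m$. ∎

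**Lemma 3.** *Let $\mathcal P=\mathcal P_2$, and choose a countable $\mathcal A$ with $\|\delta\|_{\mathcal A}=\|L\delta\|$. Then $W(d,k)^2=\sigma^2Q_k(L)$, and the minimum in (1.1) is attained when it is finite.*

**Proof of Lemma 3.** Write $W=W(d,k)$, and assume $L\ne0$. For a feasible $M$ and a $(d,k)$-pair,

$$
(E\|L\delta\|)^2\le Eu^TMu\le\sigma^2\operatorname{tr}M.
$$

Thus $W^2\le\sigma^2Q_k(L)$.

Conversely, suppose that $W<\infty$. Let $\mathcal K$ be the convex hull of the matrices $uu^T$ for which some $\delta$ satisfies $\|L\delta\|=1$ and $\|u-X\delta\|_0\le k$. Each $\Gamma\in\mathcal K$ equals $Euu^T$ for a random pair of this kind with finitely many values. Multiply that pair by a random sign and by any $t>0$ with $t^2\lambda_{\max}(\Gamma)\le\sigma^2$. The result is a $(d,k)$-pair, so $t\le W$. Hence $W>0$ and $\lambda_{\max}(\Gamma)\ge\sigma^2/W^2$.

We have $\lambda_{\max}(\Gamma)=\max\operatorname{tr}(G\Gamma)$, where $G$ ranges over the compact convex set $\{G\succeq0,\ \operatorname{tr}G=1\}$. By the minimax theorem, one such $G$ satisfies $\operatorname{tr}(G\Gamma)\ge\sigma^2/W^2$ on all of $\mathcal K$. By homogeneity, $M=W^2G/\sigma^2$ is feasible in (1.1). Its trace is $W^2/\sigma^2$. ∎

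**Proof of Theorem 2.** Take $\mathcal A=\{L^Tz\}$, with $z$ in a countable dense subset of the unit sphere of the range of $L$. An estimator of $L\beta$ gives estimators $z^T\hat\theta$ of these contrasts, whose largest error is at most $\|\hat\theta-L\beta\|$. The lower bound follows from Theorem 1(ii), Lemma 3 and Jensen's inequality.

For the upper bound, fix $y$ and consider the set of pairs

$$
\left(M^{1/2}(y-Xb-z),\ Lb\right),\qquad b\in\mathbb R^d,\ \|z\|_0\le m.
$$

By (1.1) with $k=2m$, this set is the graph of a 1-Lipschitz map. Kirszbraun's (1934) theorem states that a 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space. Let $\theta$ be the value of such an extension at zero. Then $\|\theta-Lb\|\le\|y-Xb-z\|_M$ for all $(b,z)$, so the objective in (2.6) is at most zero at $\theta$.

That objective is strongly convex in $\theta$ and jointly lower semicontinuous in $(\theta,y)$. It therefore has a unique, measurable minimizer, at which it is at most zero. Taking $(b,z)=(\beta,o)$ gives $\|\hat\theta-L\beta\|^2\le\varepsilon^TM\varepsilon$. The right side has expectation at most $\sigma^2\operatorname{tr}M$. ∎

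**Proof of Theorem 3.** Suppose that $a^T\delta\ne0$ and $\|X\delta\|_0\le2m$. Taking $u=0$ in (1.1) shows that $Q_{2m}(a)=\infty$. Write $X\delta=o-o'$, where both vectors are $m$-sparse. At the sample $to=X(t\delta)+to'$, a resistant estimator would stay within a bounded distance of both $0$ and $ta^T\delta$. This is impossible as $t\to\infty$.

If there is no such $\delta$, then $\mathcal W(a,U)$ is nonempty for all $|U|\le2m$. For any choice of weights, $\sum_Uw_Uw_U^T$ is feasible in (1.1), so $Q_{2m}(a)<\infty$.

Let $M$ solve (1.1) with $k=m$. For $|U|\le m$, use (A.1) to choose $w_U$ with $|w_U^Tx|\le\|x\|_M$. For $m<|U|\le2m$, choose any $w_U\in\mathcal W(a,U)$. By (2.4), the estimator $\min_S\max_Tw_{S\cup T}^Ty$ resists $m$ outliers. On clean data we may take $O=\emptyset$, so its error is at most $\|\varepsilon\|_M$. Its clean risk is thus at most $\sigma^2Q_m(a)$.

Finally, let $\hat\theta$ be any resistant estimator and let $(\delta,u)$ be a $(d,m)$-pair. Resistance at $\varepsilon=0$ gives $\hat\theta(tu)=ta^T\delta+O(1)$ as $t\to\infty$. Take $\beta=0$, and let $\varepsilon$ equal $tu$ with probability $t^{-2}$ and zero otherwise. This law is in $\mathcal P_2$. Letting $t\to\infty$ shows that the clean risk is at least $E(a^T\delta)^2\ge(E|a^T\delta|)^2$. Proposition 1 and Lemma 3 complete the proof. ∎

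**Proof of Theorem 4.** Suppose that $(A,S)$ or $(B,T)$ consists of the supports of $\beta$ and $o$. Then the corresponding term of (3.1) equals $a^T\beta+w^T\varepsilon$. As in (2.4), the error is at most the inner supremum in the definition of $W(2s,2m)$. This proves the upper bound in (i). By Markov's inequality, all coordinate errors are at most $W(2s,2m)/\alpha$ with probability at least $1-\alpha$. This proves the upper bound in (ii).

For the lower bounds, take an $(s,2m)$-pair. Write $u-X\delta=o'-o$, where both vectors are $m$-sparse, so that

$$
y=u+o=X\delta+o'. \tag{A.3}
$$

Each value of $y$ is a contaminated sample from $\beta=\delta$ with zero errors. An estimator of risk $r$ is therefore within $r$ of $a^T\delta$ at this sample, for every $a$. But $y$ is also a contaminated sample from $\beta=0$ with errors $u$. Hence $r\ge E\|\delta\|_{\mathcal A}-r$, and Proposition 1 gives (i).

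For (ii), let $0\le\tau<W(s,2m)/2$. Choose a pair with $F=E\|\delta\|_\infty>2\tau$, and symmetrize it with a random sign. Put

$$
f=\|\delta\|_\infty,\qquad Z=E\,f\,1\{f\ge F/2\}\ge F/2.
$$

Reweight the law of the pair by $f1\{f\ge F/2\}/Z$, and then multiply the pair by $F/(2f)$. Call the result $(\delta^*,u^*)$. For $\varphi$ as in (c),

$$
E\varphi(u^*)=E\left[\frac fZ\,\varphi\!\left(\frac{Fu}{2f}\right);\ f\ge\frac F2\right]\le\frac F{2Z}E\varphi(u)\le E\varphi(u).
$$

Thus $(\delta^*,u^*)$ is an $(s,2m)$-pair, and $\|\delta^*\|_\infty=F/2>\tau$ always.

Apply (A.3) to this pair. A selector that satisfies (3.2) must select some variable at every value of $y$, because $y$ can arise from $\delta^*$ with zero errors. Under $\beta=0$ it then makes a false selection with probability one. This contradicts (3.2). ∎

**Proof of Theorem 5.** By scaling, take $\sigma=\|v\|=1$.

*(i)* Draw $I_1,\dots,I_k$ independently, with $P(I_l=i)=v_i^2$. Let $\iota_i$ be the $i$th coordinate vector, and put

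$$
o=k^{-1/2}\sum_{l=1}^k\iota_{I_l}/v_{I_l}.
$$

Then $\|o\|_0\le k$, $v^To=\sqrt k$, $Eo=\sqrt k\,v$ and $\operatorname{cov}(o)\preceq I$. With an independent random sign $\zeta$, define $u$ and $\delta$ by

$$
u=\zeta\{v-(I-H)o\},\qquad X\delta=\zeta(v+Ho).
$$

Since $(I-H)Eo=0$, we have $Euu^T\preceq vv^T+I-H\preceq I$. Also $u-X\delta=-\zeta o$, so this is a $(d,k)$-pair. It satisfies $|a^T\delta|=|v^TX\delta|=1+\sqrt k$. Apply Proposition 1 and Lemma 3.

*(ii)* We use two-point laws of the kind that is standard in mean estimation (Devroye et al., 2016). Let $k=2m$ and $b^2=k-k^{2/3}$, and choose $\delta$ with $X\delta=q=bv$. Independently for each $i$, let $\varepsilon_i=-1/q_i$ with probability $q_i^2/(1+q_i^2)$, and let $\varepsilon_i=q_i$ otherwise. These errors have mean zero and variance at most one.

The samples $-X\delta+\varepsilon$ and $X\delta-\varepsilon$ differ only where $\varepsilon_i\ne q_i$. The number of such cases has mean and variance at most $b^2$. By Chebyshev's inequality, it is at most $k$ with probability at least $1-k^{-1/3}$. On that event, $m$ changes to each sample make the two equal. Their targets are $-b$ and $b$. One of the two mean squared errors is therefore at least $b^2(1-k^{-1/3})=k(1-k^{-1/3})^2$.

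*(iii)* Let $k=2m$. The nonnegative matrix $k\lambda^{-2}(H\circ H)$ has column sums at most $kh/\lambda^2=\lambda^2$. By the Neumann series, Step 1 has a unique solution, with

$$
t_i\ge|v_i|,\qquad \|t\|^2\le(1-\lambda^2)^{-1}.
$$

For $|U|\le k$, the Cauchy–Schwarz inequality gives $\sum_{i\in U}t_i|H_{ij}|\le(k\sum_it_i^2H_{ij}^2)^{1/2}\le\lambda t_j$. Consequently,

$$
\|t\circ Hx\|_{(k)}\le\lambda\|t\circ x\|_1\qquad\text{for all }x. \tag{A.4}
$$

Put $r=(I-H)\varepsilon$ and $\Delta=\tilde o-o$, and let

$$
\rho=\|t\circ r\|_{(k)},\qquad \tilde\rho=\|t\circ(I-H)(y-\tilde o)\|_{(k)}.
$$

Compare the objective of Step 2 at $\tilde o$ and at $o$. Since $o$ is $m$-sparse,

$$
\|t\circ\Delta\|_1\le2\|t\circ\Delta\|_{(k)}+2\rho-2\tilde\rho.
$$

The decomposition $\Delta=(I-H)\Delta+H\Delta$ and (A.4) give

$$
\|t\circ\Delta\|_{(k)}\le\rho+\tilde\rho+\lambda\|t\circ\Delta\|_1.
$$

Since $\lambda\le1/4$, these two inequalities yield $\|t\circ\Delta\|_1\le8\rho$.

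In Step 3 we have $z=v\circ o+\xi$, where $\xi=v\circ(r+H\Delta)$. By (A.4), $\|\xi\|_{(k)}\le(1+8\lambda)\rho$. Moreover,

$$
\|z^+\|_{(m)}-\|z^-\|_{(m)}=\min_{|S|\le m}\ \max_{|T|\le m}\sum_{i\in S\cup T}z_i.
$$

Indeed, a saddle point is obtained when $S$ indexes the $m$ most negative entries and $T$ the $m$ most positive entries, or all entries of that sign if there are fewer. As in (2.4), this quantity is within $\|\xi\|_{(k)}$ of $v^To$. Since $v^Ty=a^T\beta+v^T\varepsilon+v^To$,

$$
|\hat\theta-a^T\beta|\le|v^T\varepsilon|+(1+8\lambda)\rho.
$$

Finally, $E(v^T\varepsilon)^2\le1$ and $E\rho^2\le k\sum_it_i^2Er_i^2\le k/(1-\lambda^2)$. For $\lambda\le1/4$ we have $(1+8\lambda)(1-\lambda^2)^{-1/2}\le1+9\lambda$. Minkowski's inequality gives the result. ∎
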